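# No Deterministic Online Algorithm Is Polylogarithmically Competitive for Group Steiner Tree or Generalized Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

In *online generalized connectivity*, an $n$-vertex graph with edge costs and a list of $k$ potential demands are known in advance. Each demand is a pair of vertex sets. Some of the demands arrive one at a time, and each must be connected on arrival by irrevocably buying edges. *Online group Steiner tree* is the case in which one side of every demand is a fixed root. Both problems have randomized polylogarithmically competitive algorithms against an oblivious adversary. Whether a deterministic algorithm can do as well has been open since the work of Alon et al. (SODA '04).

We prove that it cannot. Every deterministic algorithm for online group Steiner tree has competitive ratio $2^{\Omega(\sqrt{\log (n+k)})}$, even on trees of height two and with unlimited computation. Moreover, for every integer $C\ge1$, no deterministic algorithm is $O(k^{1/(16C)}\log^C n)$-competitive. The first bound also holds for randomized algorithms against an adaptive online adversary, and for deterministic online rounding of the cut relaxation.

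On trees with groups of size at most $g$, we show that the optimal deterministic ratio lies between $g/2$ and $g$, already when $n+k\le\exp(g^{o(1)})$. Finally, with no bound on running time, we give deterministic algorithms for general graphs with ratio $O(k^{1/3}\log n\log k)$ for group Steiner tree and $O(k^{2/5}\log n\log k)$ for generalized connectivity.

## 1 Introduction

The standard route to an online network design algorithm has two stages: maintain a fractional solution, and round it as it grows. The first stage is deterministic, while the second typically flips coins. For set cover and non-metric facility location the coins can be replaced by a potential function, and it was natural to expect the same for set connectivity. In this paper we show that the coins are indispensable. The obstruction comes from locally decodable codes, and it appears as soon as the network has two levels of shared edges.

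**1.1 The underlying setting.** An instance of *online generalized connectivity* consists of an undirected graph $G=(V,E)$ with non-negative edge costs and a list $\mathcal D=\{(S_1,T_1),\dots,(S_k,T_k)\}$ of pairs of disjoint vertex sets. An adversary requests members of $\mathcal D$ one by one. After $(S_i,T_i)$ is requested, the edges bought so far must contain a path from $S_i$ to $T_i$. In *online group Steiner tree*, every $S_i$ equals $\{r\}$ for a root $r$, and the sets $T_i$ are called *groups*. Throughout, $n=|V|$ and $N=n+k$.

The algorithm knows $\mathcal D$, but not which of its members will be requested. Without this knowledge the deterministic question is trivial: on a star, the adversary repeatedly requests the set of unbought leaves and forces a ratio of $n-1$. The model with a known list is the one in which online set cover was derandomized [2].

Alon et al. [1] gave a randomized polylogarithmically competitive algorithm for online group Steiner tree, based on the rounding of Garg, Konjevod and Ravi [11]. Chekuri, Even, Gupta and Segev [8] obtained the first polylogarithmic offline approximation for generalized connectivity, and asked for an online counterpart. Naor, Panigrahi and Singh [18] supplied one, again using randomization.

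The existence of a deterministic polylogarithmic algorithm for online group Steiner tree was left open in [1], and the question was raised again in [5, 6, 13]. Such algorithms are known for set cover [2], which is the case of a star, and for non-metric facility location [5]. Haeupler, Hershkowitz and Zuzic [13] reduced the question, for both of our problems, from general graphs to trees. To our knowledge, the best previous deterministic lower bounds were polylogarithmic, such as the roughly $\log n\log k$ bound inherited from set cover [2].

**New results:** We answer the question in the negative. In Section 2 we prove a lower bound of $2^{\Omega(\sqrt{\log N})}$ for deterministic online group Steiner tree on trees of height two. We also rule out the ratio $O(k^{1/(16C)}\log^C n)$ for every integer $C\geq 1$. The first bound carries over to generalized connectivity, set connector, directed Steiner tree and two-level non-metric facility location.

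A power of $k$ is therefore unavoidable once the dependence on $n$ is polylogarithmic. Section 5 shows that $k^{1/3}$ suffices for group Steiner tree and $k^{2/5}$ for generalized connectivity, up to logarithmic factors and without regard to running time.

**1.2 Application 1: online rounding and adaptive adversaries.** The closing question of [8] concerns online rounding of the cut relaxation, whose offline integrality gap is polylogarithmic. The randomized guarantees of [1, 18] assume an oblivious adversary. An *adaptive online* adversary [4] sees the algorithm's purchases before choosing each request, but must itself serve the requests online.

**New results:** Section 3 shows that deterministic online rounding loses a factor of $2^{\Omega(\sqrt{\log N})}$, even when it is handed a fractional solution of cost at most four times the optimum. The same bound holds for randomized algorithms against an adaptive online adversary. Against an oblivious adversary, a polylogarithmic ratio requires $\Omega(\sqrt{\log N})$ random bits.

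**1.3 Application 2: small groups.** On a tree whose groups have at most $g$ vertices, the usual primal-dual algorithm is deterministic and $g$-competitive. With $2^g$ potential groups, the star example shows that this is optimal. For set cover, the guarantee of [2] is better as soon as $\log n\log k\ll g$.

**New results:** On trees of height two there is no such improvement. In Section 4 we prove a lower bound of $g/2$ on instances with $\log N=g^{o(1)}$.

**1.4 Techniques.** Our trees have $m$ expensive *hubs* attached to the root, and a set cover instance hangs below each hub. The optimum opens a single hub. A randomized algorithm can open a few hubs at random and trust them to be typical. A deterministic algorithm can choose $O(\log k)$ hubs that are typical for each *single* group, in the sense of being able to serve it. However, the cost of serving a *set* of groups depends on how much they share below a hub, and there are exponentially many sets.

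**Switching systems.** We exploit this difference. For every proper subset $O$ of the hubs, we construct a batch of requests that is cheap at each hub outside $O$, but expensive even for all hubs of $O$ together. The adversary keeps presenting the batch that corresponds to the currently open hubs. The algorithm is eventually driven to pay the price of all $m$ hubs, while one hub has been cheap all along.

**Encoding the open hubs.** There are $2^m$ choices of $O$ and far fewer groups, so no single request can describe $O$. We spread the description over the batch, which lists the symbols of a codeword encoding $O$. The leaves below hub $j$ are the local views from which a decoder would conclude that $j\notin O$. When this conclusion is true, a few leaves cover the batch. When it is false, every leaf covers almost nothing.

The codes are not new. Section 2 uses the line decoder for Reed–Muller codes [3, 16]. The closest earlier work is that of Hoppenworth, Long, Mahabadi and Tarnawski [14], who proved an $\exp(\Omega(\sqrt{\log n}))$ lower bound for online *directed* Steiner network. We borrow from them the use of low-degree polynomials on the lines through independent anchor points. They fix one hidden random polynomial and let the anchors index time. As they observe, their bound cannot extend to undirected or single-source problems, where randomized algorithms do well. Here the anchors index competing hubs, and the polynomial is chosen anew in response to the algorithm. Section 4 uses matching vectors [12], in the manner of the two-server protocols of [9, 17].

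## 2 A Superpolylogarithmic Lower Bound for Deterministic Algorithms

We first isolate the combinatorial object that the adversary needs and show how to play with it. We then construct it from polynomials.

**2.1 Preliminaries.** Logarithms are in base 2, and $[m]=\{1,\dots,m\}$. We write $\mathrm{OPT}$ for the minimum cost of serving the requests actually made. An algorithm is *$\alpha$-competitive* if its cost never exceeds $\alpha\cdot\mathrm{OPT}$. Allowing an additive constant independent of the instance changes nothing, since costs can be scaled. Edges bought before the first request are treated as bought in response to it.

**DEFINITION 2.1.** *Let $m\ge2$ and $b\ge1$ be integers. An $(m,b)$-switching system consists of a finite ground set $U$, families $\mathcal S_1,\dots,\mathcal S_m$ of subsets of $U$ that together cover $U$, and a non-empty set $Q_O\subseteq U$ for every $O\subsetneq[m]$, such that:*

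1. *For every $j\notin O$, the set $Q_O$ is covered by at most $b$ members of $\mathcal S_j$.*
2. *Every cover of $Q_O$ by members of $\bigcup_{j\in O}\mathcal S_j$ uses at least $m^2b$ sets.*

The second condition holds vacuously if no such cover exists, as is the case for $O=\emptyset$.

**2.2 From switching systems to trees.** Fix an $(m,b)$-switching system, and put $c=mb$.

**The instance.** The root $r$ has $m$ children, called *hubs* and identified with $[m]$. Each is joined to $r$ by an edge of cost $c$. Hub $j$ has one leaf for each member of $\mathcal S_j$, joined to it by an edge of cost 1. For every $u\in U$ there is a group $\Gamma_u$, consisting of the leaves whose sets contain $u$. This tree has height two, and

$$n=1+m+\sum_{j}|\mathcal S_j|,\qquad k=|U|.$$

A hub is *open* once the algorithm has bought the edge joining it to $r$.

**The adversary.** Requests are made in *rounds*. Let $O\subsetneq[m]$ be the set of open hubs when a round begins. The adversary requests $\Gamma_u$ for every $u\in Q_O$, in a fixed order. The round *stalls* if no further hub is opened during it. The game ends after a stalled round, or after a round that leaves all hubs open. Since $|O|$ increases from each round to the next, there are at most $m$ rounds.

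**CLAIM 2.1.** *After a stalled round, the algorithm has spent at least $mc$.*

*Proof.* Every group requested in this round is connected to $r$ through a hub of $O$. Hence the leaves bought below these hubs, in this round or earlier, correspond to a cover of $Q_O$ by members of $\bigcup_{j\in O}\mathcal S_j$. There are at least $m^2b=mc$ such leaves. ∎

**CLAIM 2.2.** *If hub $j$ is closed at the start of a round, then all requests up to the end of that round can be served through $j$ at cost at most $2c$.*

*Proof.* Hubs never close again, so $j\notin O$ in this round and in all earlier ones. Buy the root edge of $j$ and, for each round, at most $b$ leaves below $j$ that cover $Q_O$. The cost is at most $c+mb=2c$. ∎

**LEMMA 2.1.** *On the tree of an $(m,b)$-switching system, no deterministic algorithm has competitive ratio below $m/2$.*

*Proof.* When the game ends, the algorithm has spent at least $mc$, either on $m$ root edges or by Claim 2.1. Some hub was closed at the start of the last round, so Claim 2.2 gives $\mathrm{OPT}\le2c$. ∎

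**2.3 Constructing a switching system.** Let $d,D\ge1$ be integers, and let $m=\binom{d+D}{d}$. By Bertrand's postulate, there is a prime $q$ with

$$2m^2D\le q\le4m^2D .$$

**Anchors.** Let $\mathcal P$ be the space of $d$-variate polynomials over $\mathbb F_q$ of total degree at most $D$. Its dimension is $m$. Since $D<q$, no non-zero member of $\mathcal P$ vanishes on all of $\mathbb F_q^d$. The point evaluations therefore span the dual of $\mathcal P$, and we may select a basis among them. This yields *anchors* $a_1,\dots,a_m\in\mathbb F_q^d$ at which the values of a polynomial in $\mathcal P$ can be prescribed arbitrarily.

For $O\subsetneq[m]$, let $f_O\in\mathcal P$ satisfy $f_O(a_j)=1$ for $j\in O$ and $f_O(a_j)=0$ for $j\notin O$.

**The sets.** The ground set is $U=\mathbb F_q^d\times\mathbb F_q$, and $Q_O$ is the graph of $f_O$:

$$Q_O=\{(x,f_O(x)):x\in\mathbb F_q^d\}.$$

The number of lines through any given point is

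$$b=\frac{q^d-1}{q-1}\le2q^{d-1},$$

and these lines cover $\mathbb F_q^d$. Choose one direction vector $z$ for each line through $a_j$. For each such $z$, and each univariate polynomial $p$ of degree at most $D$ with $p(0)=0$, the family $\mathcal S_j$ contains the set

$$S(j,z,p)=\{(a_j+\tau z,\;p(\tau)):\tau\in\mathbb F_q\}.$$

Thus $|\mathcal S_j|=bq^D$. Any $(x,y)\in U$ lies in a member of $\mathcal S_j$ whenever $a_j\ne x$, as one sees by taking $p$ linear. Since $m\geq 2$, the families cover $U$.

**LEMMA 2.2.** *The above sets form an $(m,b)$-switching system. Its tree has $n\le q^{d+D}$ vertices and $k=q^{d+1}$ groups.*

*Proof.* For a line through $a_j$ with direction $z$, let $h_z(\tau)=f_O(a_j+\tau z)$. This polynomial has degree at most $D$, and $h_z(0)=f_O(a_j)$. We distinguish two cases.

1. *$j\notin O$.* Here $h_z(0)=0$, so $S(j,z,h_z)\in\mathcal S_j$. The $b$ sets of this form, one for each line, cover $Q_O$.
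2. *$j\in O$.* Here $h_z(0)=1$. For every admissible $p$, the difference $h_z-p$ is a non-zero polynomial of degree at most $D$. Hence $S(j,z,p)$ contains at most $D$ elements of $Q_O$.

By the second case, a cover of $Q_O$ by members of $\bigcup_{j\in O}\mathcal S_j$ has size at least

$$\frac{q^d}{D}\ \ge\ 2m^2q^{d-1}\ \ge\ m^2b .$$

Finally, $n\le1+m+2mq^{d+D-1}\le q^{d+D}$, because $q\ge4m$. ∎

**Putting it all together.** Take $D=d$. Then $\log m=2d-O(\log d)$ and $\log q=4d+O(\log d)$, so

$$\log(n+k)\ \le\ \log(2q^{2d})\ =\ 8d^2+O(d\log d).$$

Given a large $N$, choose the largest $d$ for which $2q^{2d}\le N$. Then $d=(1-o(1))\sqrt{(\log N)/8}$, and the number of hubs is

$$m=2^{(1/\sqrt2-o(1))\sqrt{\log N}}. \tag{2.1}$$

Lemmas 2.1 and 2.2 now give our main result.

**THEOREM 2.1.** *For every sufficiently large $N$, there is a tree of height two with a list of groups, satisfying $n+k\le N$, on which every deterministic algorithm for online group Steiner tree has competitive ratio at least $2^{(1/\sqrt2-o(1))\sqrt{\log N}}$.*

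Keeping the dimension fixed instead gives a bound that is polynomial in $k$.

**THEOREM 2.2.** *For every integer $C\ge1$, no deterministic algorithm for online group Steiner tree is $O(k^{1/(16C)}\log^Cn)$-competitive, even on trees of height two.*

*Proof.* Fix $d=2C$ and let $D\to\infty$. Then $m=\Theta(D^{2C})$ and $q=\Theta(D^{4C+1})$. Since $(4C+1)(2C+1)\le15C^2$, Lemma 2.2 gives $k=O(D^{15C^2})$ and $\log n=O(D\log D)$. Consequently,

$$k^{1/(16C)}\log^Cn=O\big(D^{31C/16}\log^CD\big)=o(m),$$

whereas Lemma 2.1 forces a ratio of $m/2$. ∎

**Remark:** Theorem 2.1 also holds for trees with unit edge costs, at the price of a larger height. Subdivide each root edge into $c$ edges, and call a hub open when its entire path has been bought. The proofs are unchanged, and only $mc\le q^d$ vertices are added.

**2.4 Related problems.** The same instance can be read in several other ways. In each of them, the whole instance is known in advance and only the choice of requests is hidden.

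**COROLLARY 2.1.** *The lower bound of Theorem 2.1 holds for deterministic online algorithms for generalized connectivity, set connector, directed Steiner tree and two-level non-metric facility location.*

*Proof.* For generalized connectivity, use the demands $(\{r\},\Gamma_u)$. For the set connector problem of [10], use the divisions $\{\{r\},\Gamma_u\}$.

For directed Steiner tree, orient all edges away from $r$. For each $u\in U$, add a terminal entered by zero-cost arcs from the leaves of $\Gamma_u$. This digraph has $n+k$ vertices.

For two-level facility location, regard the elements of $U$ as clients, the leaves as facilities with opening cost 1, and the hubs as depots with opening cost $c$. Client $u$ may be assigned at no charge to any open facility of $\Gamma_u$ whose depot is open, and all other assignments are forbidden.

In every case, solutions correspond to solutions of the group Steiner instance of the same cost. ∎

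For directed Steiner tree this is again a separation, since a randomized polylogarithmic ratio is attainable in quasi-polynomial time [7].

## 3 Online Rounding and the Role of Randomness

The game of Section 2.2 needs only small changes to defeat several stronger kinds of algorithms. Throughout this section, we work on the tree of Theorem 2.1, whose number $m$ of hubs satisfies (2.1).

**3.1 Deterministic rounding.** The cut relaxation of [1, 8] has a variable $x_e\in[0,1]$ for each edge. It requires total value at least 1 on every cut that separates the two sides of a requested demand. An *online rounding algorithm* receives, along with each request, a feasible solution $x$ for the requests so far. The coordinates of $x$ never decrease. Its *loss* is the worst-case ratio between its own cost and the cost of $x$.

**THEOREM 3.1.** *Every deterministic online rounding algorithm has loss at least $m/8=2^{\Omega(\sqrt{\log N})}$, even if the final fractional solution costs at most $4\cdot\mathrm{OPT}$.*

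*Proof.* Play the game, but begin a new round only if $|O|\le m/2$. Give every root edge the value $2/m$. At the start of a round, choose for each $j\notin O$ at most $b$ leaves below $j$ that cover $Q_O$, and set the values of their edges to $2/m$.

Each group requested in this round is then joined to $r$ by at least $m/2$ edge-disjoint paths of capacity $2/m$, one through each hub outside $O$. Hence $x$ is feasible. The root edges contribute $2c$ to its cost, and each of the at most $m$ rounds contributes at most $2b$. The total is at most $4c$. This is at most $4\cdot\mathrm{OPT}$, because every integral solution opens a hub.

At the end, either more than $m/2$ hubs are open or a round has stalled. In both cases the algorithm has spent at least $mc/2$. ∎

**3.2 Adaptive adversaries and few random bits.** Against an adaptive online adversary, the competitive ratio compares the expected cost of the algorithm with the expected cost of the adversary's own online solution [4].

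**THEOREM 3.2.** *Against an adaptive online adversary, every randomized algorithm has competitive ratio at least $m/4=2^{\Omega(\sqrt{\log N})}$.*

*Proof.* The adversary secretly draws a uniformly random hub $j^*$. It plays the game of Section 2.2, but stops at the end of the round in which the algorithm opens $j^*$. It serves every round through $j^*$, buying the necessary leaves when the round begins. By Claim 2.2, it pays at most $2c$.

Fix the coins of the algorithm, and consider the game played without this early stop. That game does not depend on $j^*$, and the actual game is a prefix of it. List the hubs in the order in which they are opened, breaking ties arbitrarily. If $j^*$ is the $i$-th hub on the list, the algorithm has paid at least $ic$ when the adversary stops. If $j^*$ is never opened, the game ends in a stalled round, and the algorithm has paid at least $mc$.

Averaging over $j^*$, the algorithm pays at least $(m+1)c/2$ for every setting of its coins. ∎

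**THEOREM 3.3.** *Against an oblivious adversary, an algorithm that uses at most $s$ random bits has competitive ratio at least $m/2^{s+1}$. In particular, a ratio polylogarithmic in $N$ requires $s=\Omega(\sqrt{\log N})$.*

*Proof.* Such an algorithm is a uniform mixture of $2^s$ deterministic ones. Simulate all of them, and play the game with $O$ defined as the set of hubs opened by at least one. The resulting request sequence is fixed in advance, and Claim 2.2 still gives $\mathrm{OPT}\le2c$.

If the game ends with $O=[m]$, the costs of the $2^s$ algorithms sum to at least $mc$. If it ends with a round in which $O$ does not grow, the argument of Claim 2.1 shows that each of them has spent at least $mc$. Either way, the expected cost is at least $mc/2^s$. ∎

## 4 A Tight Bound for Small Groups

The groups of Section 2.3 contain many leaves below each hub. We now construct a switching system in which every family $\mathcal S_j$ is a partition of $U$. Each group then has exactly one leaf per hub.

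**THEOREM 4.1.** *On trees whose groups have at most $g$ vertices, there is a deterministic $g$-competitive algorithm. Conversely, for every sufficiently large $g$, there is a tree of height two with groups of size $g$ and*

$$\log N\le\exp\big(O(\sqrt{\log g\,\log\log g})\big)=g^{o(1)},$$

*on which no deterministic algorithm has competitive ratio below $g/2$.*

We rely on the following result of Grolmusz [12], in the form used in [9].

**THEOREM 4.2 ([12]).** *For every sufficiently large $m$, there are vectors $u_1,\dots,u_m,w_1,\dots,w_m\in\mathbb Z_6^{h}$, where $h=\exp(O(\sqrt{\log m\log\log m}))$, such that $\langle u_i,w_i\rangle=0$ for every $i$ and $\langle u_i,w_j\rangle\in\{1,3,4\}$ whenever $i\ne j$.*

**Proof of Theorem 4.1.** The upper bound is the standard primal-dual argument. While a requested group is unserved, consider the paths from $r$ to its vertices, and select on each path the unbought edge nearest to $r$. Pay toward all selected edges at unit rate, and buy an edge once it is fully paid.

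At every moment, at most $g$ edges are being paid, and at least one of them belongs to the optimal solution. No edge is paid more than its cost. The total elapsed time is therefore at most $\mathrm{OPT}$, and the total payment is at most $g\cdot\mathrm{OPT}$.

For the lower bound, apply Theorem 4.2 with $m=g$. Replace each $u_i$ by $(1,-u_i)$ and each $w_j$ by $(1,w_j)$, and let $d=h+1$. Now $\langle u_j,w_j\rangle=1$, whereas for $i\ne j$ we have $\langle u_i,w_j\rangle\in\{0,3,4\}$. In particular, each off-diagonal product vanishes modulo 2 or modulo 3.

Let $\gamma\in\mathbb F_4$ have multiplicative order 3. Exponents of $\gamma$ are read modulo 3, and integer coefficients in $\mathbb F_4$ are read modulo 2. For $O\subsetneq[m]$, define $F_O:\mathbb Z_3^d\to\mathbb F_4^d$ by

$$F_O(a)=\sum_{i\in O}\gamma^{\langle u_i,a\rangle}\,u_i .$$

The first coordinate of $w_j$ is 1, so every line $a+\mathbb Z_3w_j$ has three points. Along such a line,

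$$\langle w_j,F_O(a+\tau w_j)\rangle=\sum_{i\in O}\langle u_i,w_j\rangle\,\gamma^{\langle u_i,a\rangle}\,\gamma^{\tau\langle u_i,w_j\rangle}. \tag{4.1}$$

A term with $i\ne j$ does not depend on $\tau$, because either its coefficient vanishes or its last factor equals 1. The term with $i=j$, if present, equals $\gamma^{\langle u_j,a\rangle}\gamma^\tau$. Hence (4.1) is constant along the line when $j\notin O$, and takes three distinct values when $j\in O$.

We amplify this factor of 3 by taking a product. Let $t=\lceil2\log_3m\rceil$ and $U=(\mathbb Z_3^d\times\mathbb F_4^d)^t$. Let $Q_O$ consist of the tuples $((a_s,F_O(a_s)))_{s\in[t]}$ with $a_1,\dots,a_t\in\mathbb Z_3^d$. Let $\mathcal S_j$ be the partition of $U$ in which tuples $((a_s,y_s))_{s\in[t]}$ are classified by the key

$$\big(\,a_s+\mathbb Z_3w_j,\ \langle w_j,y_s\rangle\,\big)_{s\in[t]} .$$

If $j\notin O$, the key of an element of $Q_O$ is determined by its $t$ lines. Thus $b=3^{(d-1)t}$ classes of $\mathcal S_j$ cover $Q_O$. If $j\in O$, the key of an element of $Q_O$ determines every $a_s$, so each class contains at most one such element. A cover by members of $\bigcup_{j\in O}\mathcal S_j$ therefore needs $|Q_O|=3^tb\ge m^2b$ sets.

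We have obtained an $(m,b)$-switching system whose groups have size exactly $m=g$, and Lemma 2.1 gives the ratio $g/2$. Since $k=12^{dt}$ and $n\le1+m+mk$, we have $\log N=O(d\log m)$, which is within the stated bound. ∎

## 5 A Deterministic Algorithm for General Graphs

We complement Theorem 2.2 by showing that a small power of $k$ is enough. The algorithm solves offline subproblems exactly, and we make no claim about its running time. We assume that $k\ge2$.

**Overview.** Suppose that we know a budget $B>0$ with $\mathrm{OPT}\le B$, and let $\rho,\beta\ge1$ be parameters. We first buy enough in advance that only a few potential requests remain relevant. This step alone gives a ratio of $O(\sqrt k)$, much as for universal set cover [15]. We then use the deterministic online set cover algorithm of [2] to come within distance $B/\beta$ of both sides of each remaining request. On an instance with $k$ known elements and at most $n^2$ known sets, that algorithm is $O(\log n\log k)$-competitive.

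**Step 1: buying in advance.** As long as some subgraph of cost at most $B$ connects at least $k/\rho$ demands of $\mathcal D$ that are not yet connected, buy it. There are at most $\rho$ such purchases. Let $\mathcal D'$ be the set of demands left unconnected. The optimal solution costs at most $B$, so it connects fewer than $k/\rho$ members of $\mathcal D'$. Hence fewer than $k/\rho$ distinct members of $\mathcal D'$ will be requested.

**Step 2: covering the distant demands.** Call $(S,T)\in\mathcal D'$ *distant* if $\mathrm{dist}(S,T)>B/\beta$. A request from $\mathcal D'$ that is not distant is served by a shortest path.

For the distant demands we define a unit-cost set cover instance. Each ordered pair of vertices $(u,v)$ with $\mathrm{dist}(u,v)\le B$ gives a set. This set contains the distant demands $(S,T)$ for which both $\mathrm{dist}(S,u)$ and $\mathrm{dist}(v,T)$ are at most $B/\beta$.

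Distant requests are passed to the algorithm of [2]. Whenever it selects a pair $(u,v)$, we buy a shortest $u$-$v$ path. A distant request is then completed by joining its two sides to a selected pair that covers it, at cost at most $2B/\beta$.

**CLAIM 5.1.** *The distant requests can be covered by $4\beta^2$ pairs. For group Steiner tree, $2\beta$ pairs suffice.*

*Proof.* Fix an optimal forest. Every distant request is connected within a component $K$ of cost $c(K)>B/\beta$. In each such component, choose a maximal vertex set $W_K$ whose pairwise distances in $K$ exceed $B/\beta$.

We have $|W_K|\le2\beta\,c(K)/B$. This is immediate when $|W_K|=1$, and otherwise follows by traversing an Euler tour of $K$, whose length is $2c(K)$. Thus $\sum_K|W_K|\le2\beta$.

By maximality, every vertex of $K$ is within distance $B/\beta$ of $W_K$. A request connected within $K$ is therefore covered by a pair in $W_K\times W_K$. For group Steiner tree, $K$ contains the root, and a pair in $\{r\}\times W_K$ suffices. ∎

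**Summary.** For generalized connectivity, the total cost is at most

$$\Big(\rho+O(\beta^2\log n\log k)+\frac{2k}{\rho\beta}\Big)B ,$$

and we take $\rho=k^{2/5}$ and $\beta=k^{1/5}$. For group Steiner tree, $\beta^2$ is replaced by $\beta$, and we take $\rho=\beta=k^{1/3}$.

It remains to remove the assumption that $B$ is known. While the optimum for the requests seen so far is zero, we buy only zero-cost edges. Afterwards, we let $B$ be the least integral power of two that is at least this optimum. Whenever $B$ changes, we restart the algorithm on all requests seen so far. The budgets used sum to at most $4\cdot\mathrm{OPT}$, which proves the following.

**THEOREM 5.1.** *In general graphs, and with no restriction on running time, there is a deterministic $O(k^{2/5}\log n\log k)$-competitive algorithm for online generalized connectivity, and a deterministic $O(k^{1/3}\log n\log k)$-competitive algorithm for online group Steiner tree.*

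## 6 Conclusions

Deterministic online algorithms can pay for one level of shared edges at a polylogarithmic loss, but not for two. We have not determined the optimal deterministic ratio. In terms of $N$, it lies between $2^{\Omega(\sqrt{\log N})}$ and the polynomial bounds of Theorem 5.1.

By Lemma 2.1, a switching system with $m$ families and size polynomial in $m$ would give a lower bound of $N^{\Omega(1)}$. Our construction has size $m^{O(\log m)}$, because it needs both a field of size polynomial in $m$ and a space of polynomials of dimension $m$. Conversely, a deterministic $N^{o(1)}$-competitive algorithm would rule out all polynomial-size switching systems. Since both of our systems are built from local decoders, either outcome would also be of interest for the theory of locally decodable codes.

It would also be interesting to know whether the exponents in Theorem 5.1 can be lowered, and whether the $\Omega(\sqrt{\log N})$ random bits required by Theorem 3.3 suffice for a polylogarithmic ratio.

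## References

[1] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. A general approach to online network optimization problems. *ACM Transactions on Algorithms*, 2(4):640–660, 2006. Preliminary version in SODA 2004.

[2] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 39(2):361–370, 2009.

[3] D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. In *Proceedings of STACS*, 1990.

[4] S. Ben-David, A. Borodin, R. M. Karp, G. Tardos, and A. Wigderson. On the power of randomization in on-line algorithms. *Algorithmica*, 11(1):2–14, 1994.

[5] M. Bienkowski, B. Feldkord, and P. Schmidt. A nearly optimal deterministic online algorithm for non-metric facility location. In *Proceedings of STACS*, 2021.

[6] N. Buchbinder and J. Naor. The design of competitive online algorithms via a primal-dual approach. *Foundations and Trends in Theoretical Computer Science*, 3(2–3):93–263, 2009.

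[7] D. Chakrabarty, A. Ene, R. Krishnaswamy, and D. Panigrahi. Online buy-at-bulk network design. *SIAM Journal on Computing*, 47(4), 2018.

[8] C. Chekuri, G. Even, A. Gupta, and D. Segev. Set connectivity problems in undirected graphs and the directed Steiner network problem. *ACM Transactions on Algorithms*, 7(2), 2011. Preliminary version in SODA 2008.

[9] Z. Dvir and S. Gopi. 2-server PIR with subpolynomial communication. *Journal of the ACM*, 63(4), 2016.

[10] T. Fukunaga and H. Nagamochi. The set connector problem in graphs. In *Proceedings of IPCO*, pages 484–498, 2007.

[11] N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37(1):66–84, 2000.

[12] V. Grolmusz. Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. *Combinatorica*, 20(1):71–86, 2000.

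[13] B. Haeupler, D. E. Hershkowitz, and G. Zuzic. Deterministic tree embeddings with copies for algorithms against adaptive adversaries. arXiv:2102.05168, 2021.

[14] G. Hoppenworth, Y. Long, S. Mahabadi, and J. Tarnawski. Hardness of online directed Steiner network. arXiv:2609.22605, 2026.

[15] L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. In *Proceedings of STOC*, 2005.

[16] J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *Proceedings of STOC*, 2000.

[17] T. Liu, V. Vaikuntanathan, and H. Wee. Conditional disclosure of secrets via non-linear reconstruction. In *Proceedings of CRYPTO*, 2017.

[18] J. Naor, D. Panigrahi, and M. Singh. Online node-weighted Steiner tree and related problems. In *Proceedings of FOCS*, 2011.
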